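# The Cost of Repeating the One-Step Interior-Point Warm Start in Linear and Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yıldırım and Todd determined the perturbations of the right-hand side and the cost of a semidefinite program (SDP) that one Newton step can absorb without increasing the duality gap. We ask how many such steps a larger perturbation needs when it is split into pieces in the best way. We assume that the original and perturbed problems and their duals are strictly feasible, and that the intermediate problems lie on the segment between them. The search direction is in the commutative Monteiro-Zhang class, which contains the NT and H..K..M directions but not AHO. From a well-centered point with duality gap $\epsilon$, the least number of steps is $\Theta(1/\epsilon)$ if infinitely many optimal partitions occur on the segment. Otherwise, as in linear programming (LP), it is $O(\log^2(1/\epsilon))$. The constants depend on the problem. Neither nondegeneracy nor strict complementarity is assumed, and the lower bound needs no centrality. We also determine the number of steps at fixed $\epsilon$, up to logarithmic factors and powers of the matrix order.

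**Key words.** sensitivity analysis – warm start – interior-point methods – parametric semidefinite programming – lower bounds

## 1. Introduction

We study the repeated use of an interior-point warm start. When the right-hand side or the cost of an LP or SDP changes, Yıldırım and Todd [16] take one Newton step that aims at the new data and at the current complementarity products. They give exact conditions for this step to be feasible, and show for the NT and H..K..M directions that the duality gap then does not increase. A perturbation that violates their conditions can be split into smaller ones, with one step for each. We ask how many pieces are needed.

The single step has been studied further for degenerate LPs by Yıldırım and Todd [17] and for SDP by Yıldırım [15]. Yıldırım and Wright [18] bound the cost of reoptimizing an LP from a stored iterate. Harish [6] analyzes a sequence of second-order cone programs, with recentering after each change. Giesen, Mueller, Laue and Swiercy [4] show that $O(\epsilon^{-1/2})$ solutions approximate the path of a concavely parametrized problem to accuracy $\epsilon$, and that this order is tight. We know of no earlier analysis of the repeated step of [16].

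The answer depends on the optimal partition, as studied for parametric SDP by Goldfarb and Scheinberg [5], Mohammad-Nezhad and Terlaky [8], and Hauenstein, Mohammad-Nezhad, Tang and Terlaky [7]. Suppose that both ends of the segment of data are strictly feasible, that the direction is commutative, and that the starting point is well centered with gap $\epsilon$. If finitely many partitions occur on the segment, then $O(\log^2(1/\epsilon))$ steps suffice. Otherwise the least number is $\Theta(1/\epsilon)$, and no schedule improves on equal steps by more than a factor depending on the problem. Steps that recenter need only $O(\epsilon^{-1/2})$. In the second case, therefore, aiming at the current products squares the number of iterations.

The lower bound is the main part of the paper. Nesterov and Todd [12] obtain lower bounds for short-step methods from a Riemannian distance. Allamigeon, Dadush, Loho, Natura and Végh [1] obtain them for methods confined to a wide neighborhood by counting linear pieces. Those bounds are linear in a geometric measure of the path. Ours is quadratic in such a measure, and it allows arbitrarily long steps and arbitrarily poor centrality.

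Two of our ideas have clear precedents. The upper bounds replace centering by short steps, as in the affine-scaling method of Monteiro, Adler and Resende [10]. Bounding a squared length by a total loss through the Cauchy-Schwarz inequality is familiar from thermodynamics [13].

Section 2 sets up the problem and states the results. Sections 3 and 4 prove the upper and lower bounds. Section 5 makes the comparison with recentering, and Section 6 discusses what remains open.

## 2. Repeated Newton Steps

For a real parameter $t$, consider

$$
\begin{aligned}
(SDP_t)\quad &\min_X\ (C+tD_C)\bullet X &&\text{s.t. } \mathcal AX=b+td_b,\ X\succeq0,\\
(SDD_t)\quad &\max_{y,S}\ (b+td_b)^Ty &&\text{s.t. } \mathcal A^*y+S=C+tD_C,\ S\succeq0.
\end{aligned}
$$

The matrices are symmetric of order $n$, $X\bullet S=\operatorname{Trace}(XS)$, and the linear map $\mathcal A$ is surjective. LP is the case of diagonal matrices.

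A *point at $t$* is a triple $z=(X,y,S)$ feasible for both problems. Its *gap* is $X\bullet S$, and its *slope* is

$$g(z):=d_b^Ty-D_C\bullet X .$$

We assume throughout that strictly feasible points exist at $t=0$ and $t=1$. They then exist on an open interval containing $[0,1]$, and each $t$ in that interval has an *optimal* point, that is, one with gap zero.

If $z$ and $z'$ satisfy the linear equations at $t$ and $t'$, substitution gives

$$(X'-X)\bullet(S'-S)=-(t'-t)\,(g(z')-g(z)).\tag{1}$$

For two points, it follows that

$$0\le X\bullet S'+X'\bullet S=X\bullet S+X'\bullet S'+(t'-t)\,(g(z')-g(z)).\tag{2}$$

### *2.1. The Newton Step*

Let $z$ be strictly feasible at $t$. The step of [16] to the parameter $t+h$ solves

$$
\begin{gathered}
\mathcal A\Delta X=hd_b,\qquad \mathcal A^*\Delta y+\Delta S=hD_C,\\
M(\Delta X\,S+X\Delta S)+(S\Delta X+\Delta S\,X)M=0,
\end{gathered}\tag{3}
$$

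and produces $z^+=z+\Delta z$. The matrix $M\succ0$ selects a Monteiro-Zhang direction [11]. We assume that the direction is *commutative*, meaning $MXS=SXM$. This holds for H..K..M ($M=S$), its dual ($M=X^{-1}$), and NT ($M=W^{-1}$, where $W\succ0$ and $WSW=X$).

For $X,S\succ0$, let $v_1\ge\dots\ge v_n>0$ be the square roots of the eigenvalues of $XS$, and let $V=\operatorname{Diag}(v)$. *Scaling* by a nonsingular $G$ replaces $(X,S)$ by $(GXG^T,G^{-T}SG^{-1})$ and preserves $v$. A *frame* is a scaling that takes both matrices to $V$. One is obtained by scaling $X$ to $I$, diagonalizing $S$, and rescaling diagonally. In a frame, we write any other pair as

$$X^+=V^{1/2}(I+P)V^{1/2},\qquad S^+=V^{1/2}(I-Q)V^{1/2}.\tag{4}$$

**Lemma 1.** *For a commutative direction, (3) has a unique solution. In a suitable frame it satisfies $P_{ii}=Q_{ii}$ and $P_{ij}Q_{ij}\ge0$ for all $i,j$, and*

$$X\bullet S-X^+\bullet S^+=h\,(g(z^+)-g(z))=\sum_{i,j}v_iv_jP_{ij}Q_{ij}\ \ge\ v_n^2\max\{\|P\|_F^2,\|Q\|_F^2\}.\tag{5}$$

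*Proof.* The last equation of (3) is preserved by scaling if $M$ is scaled like $S$. In a frame, $M$ commutes with $V^2$. After an orthogonal scaling that fixes $V$, we may therefore take $M=\operatorname{Diag}(\theta)$. The equation becomes

$$P_{ij}=\rho_{ij}Q_{ij},\qquad \rho_{ij}=\frac{\theta_iv_i+\theta_jv_j}{\theta_iv_j+\theta_jv_i},$$

and $\rho_{ij}$ lies between $v_i/v_j$ and $v_j/v_i$. This gives the conditions on the entries and the inequality in (5). Since $P_{ii}=Q_{ii}$, we have $X\bullet\Delta S+S\bullet\Delta X=0$, and the equalities follow from (1). For $h=0$, (5) forces $P=Q=0$, and hence $\Delta y=0$. Thus the square system (3) is nonsingular. □

A *schedule* from a strictly feasible point $z_0$ at $0$ is a sequence $0=t_0,t_1,\dots,t_N=1$ in $[0,1]$ for which the successive steps (3) give strictly feasible points. It need not be monotone.

### *2.2. The Optimal Partition*

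Choose an optimal point at each $t$, and let $g^*(t)$ be its slope. By (2), $g^*$ is nondecreasing. If $D_C=0$, it is a subgradient of the optimal value function. Again by (2), every point $z$ at $t$ with gap at most $\epsilon$ satisfies

$$g^*(s)-\frac{\epsilon}{t-s}\ \le\ g(z)\ \le\ g^*(s')+\frac{\epsilon}{s'-t}\qquad(s<t<s').\tag{6}$$

Taking $s<0$ and $s'>1$, we see that there is a constant $\Gamma\ge1$ bounding the difference in slope of any two points with parameters in $[0,1]$ and gaps at most $1$.

The *optimal partition* at $t$ is the pair of subspaces $\mathcal B(t)$ and $\mathcal N(t)$ spanned by the ranges of the optimal $X$ and of the optimal $S$. The next lemma is a variant, for simultaneous perturbations, of the decomposition into invariancy and nonlinearity intervals in [7, 8].

**Lemma 2.** *If finitely many optimal partitions occur on $[0,1]$, then $g^*$ is a step function there. Otherwise there are an interval $J_0\subseteq[0,1]$ of positive length and $\kappa>0$ such that*

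$$g^*(s')-g^*(s)\ge\kappa(s'-s)\qquad\text{for all } s<s' \text{ in } J_0.\tag{7}$$

*Proof.* The set of pairs $(t,g(z))$ with $z$ optimal at $t$ is semialgebraic. By (2) it is monotone, so it is single-valued outside a countable set, which must then be finite. Semialgebraic functions of one variable are piecewise $C^1$ [3]. After removing finitely many points, we therefore obtain finitely many open intervals on each of which $g^*$ is constant or has a continuous positive derivative.

Suppose that the derivative is positive on one of these intervals. Then (7) holds on a compact subinterval. Distinct parameters there have distinct partitions, since equal partitions give $X\bullet S'=X'\bullet S=0$, and hence equal slopes by (2).

Suppose instead that $g^*$ is constant on one of the intervals. By (2), any two optimal points there satisfy $X\bullet S'=X'\bullet S=0$, so their convex combinations are optimal at the intermediate parameters. Given $t\ne t''$ in the interval, choose $t'$ in it beyond $t''$. Combining optimal points at $t$ and $t'$ shows that $\mathcal B(t)\subseteq\mathcal B(t'')$ and $\mathcal N(t)\subseteq\mathcal N(t'')$. The partition is thus constant on the interval. The two cases give the lemma. □

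Every LP is in the first case. If only $b$ or only $C$ changes, the first case says that the optimal value is piecewise linear in $t$.

For $J=[t_-,t_+]$, define $\operatorname{area}(J)$ as the length $|J|$ times the rise of $g^*$ over the interior of $J$. Passing to a subinterval cannot increase the area. Let $K(\epsilon)$ be the least number of intervals of area at most $\epsilon$ into which $[0,1]$ can be cut. When $D_C=0$, the optimal value is within $\epsilon$ of an affine function on each of them.

### *2.3. Main Results*

We begin with an example. Minimize $X_{22}$ over $2\times2$ matrices $X\succeq0$ with $X_{11}=1$ and $X_{12}=t$. The central point with $XS=\mu I$ has

$$X=\begin{pmatrix}1&t\\t&t^2+\mu\end{pmatrix},\qquad S=\begin{pmatrix}t^2+\mu&-t\\-t&1\end{pmatrix}.$$

For every $M$, the step (3) is $h$ times the derivative of this point in $t$. It leads to the central point at $t+h$, with $\mu$ replaced by $\mu-h^2$. Thus a sequence of steps is feasible exactly when $\sum h_k^2<\mu_0$, and the shortest schedule has $\lfloor1/\mu_0\rfloor+1$ steps. A method that always takes a fraction $\gamma<1$ of the one-step bound $\sqrt\mu$ never gets beyond $t=2\sqrt{\mu_0}/\gamma$.

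To state the general results, fix a commutative direction and a strictly feasible point $z_0$ at $0$ with gap $\epsilon\le1/2$. Let $N^*$ be the least number of steps in a schedule from $z_0$, and put

$$\pi_0:=n\log(\epsilon/n)-\log\det(X_0S_0)\ge0,\qquad q:=\lceil\log_2(\Gamma/\epsilon)\rceil .$$

The number $\pi_0$ is the proximity measure of the Tanabe-Todd-Ye potential [14]. It vanishes on the central path, and "well centered" means that it is bounded independently of $\epsilon$.

**Theorem 1.**

*(a) There is a schedule of at most $1+4e^{\pi_0+2}n\Gamma/\epsilon$ equal steps.*

*(b) If infinitely many optimal partitions occur on $[0,1]$, then $N^*\ge c/\epsilon$. The constant $c>0$ depends only on the data, and not on $z_0$ or the direction.*

*(c) If finitely many occur, then $N^*=O(e^{\pi_0}\log^2(1/\epsilon))$, with a constant depending only on the data.*

**Theorem 2.** *There are absolute constants $c_1,c_2>0$ such that*

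$$\frac{c_1}{n^6q^2}\,K(\epsilon)^2\ \le\ N^*\ \le\ c_2\,e^{\pi_0}\,n\,q^2\,K(\epsilon)^2 .$$

Theorem 2 is not asymptotic, so it is also informative for an LP with many breakpoints.

Both halves of its proof use the *dyadic subdivision* of an interval $J\subseteq[0,1]$. This cuts $J$ at distances $2^{-i}|J|$, $i=1,\dots,q$, from each end, and gives $2q$ pieces. The two outer pieces have length at most $\epsilon/\Gamma$. Every other piece $J'$ is at distance at least $|J'|$ from both ends of $J$.

## 3. Upper Bounds

Let $\omega(J)$ be the supremum of the differences in slope between points with parameters in $J$ and gaps at most $\epsilon$. Put $\sigma:=e^{-\pi_0-2}$.

**Proposition 1.** *Suppose that $[0,1]$ is cut into $k$ intervals $J$, each with $|J|\,\omega(J)\le a\epsilon$. If $\nu>4ank/\sigma$ is an integer, then taking $\nu$ equal steps in each interval gives a schedule.*

*Proof.* Let $\mu=\epsilon/n$. For a strictly feasible point with gap at most $\epsilon$, put $\pi=n\log\mu-\log\det(XS)$. With $x_j=v_j^2/\mu$, we have $\sum_j(x_j-1-\log x_j)\le\pi$, and each term is nonnegative. Therefore $\pi\le\pi_0+1$ implies $v_n^2\ge\sigma\mu$.

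Assume inductively that $\pi\le\pi_0+1$ at the current point, and consider a step $h=|J|/\nu$. The number $\xi=\max\{\|P\|_F,\|Q\|_F\}$ is proportional to $h$. If $\xi>1/2$, shorten the step until $\xi=1/2$. The result is a strictly feasible point with parameter in $J$ and gap at most $\epsilon$. Then (5) gives $\sigma\mu/4\le a\epsilon/\nu$, contrary to the choice of $\nu$.

Hence $\xi\le1/2$, and the full step is strictly feasible. We have $\operatorname{Trace}P=\operatorname{Trace}Q$, and $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$. So $\pi$ increases by

$$-\log\det(I+P)-\log\det(I-Q)\le2\xi^2\le\frac{2h\,(g(z^+)-g(z))}{\sigma\mu}.$$

Within one interval $h$ is constant, so these bounds telescope to at most $2an/(\nu\sigma)<1/(2k)$. The total increase is less than $1/2$, which completes the induction. □

*Proof of Theorem 1(a), (c) and the upper bound in Theorem 2.* For (a), take $k=1$ and $a=\Gamma/\epsilon$.

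For Theorem 2, cut $[0,1]$ into $K(\epsilon)$ intervals of area at most $\epsilon$, and subdivide each interval $J$ dyadically. An outer piece $J'$ has $|J'|\,\omega(J')\le\epsilon$. For any other piece, let $s$ and $s'$ in (6) tend to the ends of $J$ from inside. This gives

$$|J'|\,\omega(J')\le\operatorname{area}(J)+2\epsilon\le3\epsilon .$$

Proposition 1 with $k=2qK(\epsilon)$ and $a=3$ yields $N^*\le52nq^2K(\epsilon)^2/\sigma$. In case (c), Lemma 2 shows that $K(\epsilon)$ is bounded. □

## 4. Lower Bounds

In the example, the gap is a budget that pays for every step. In general, (5) shows that the entries of $P$ and $Q$ attached to a very small $v_j$ cost almost nothing. A schedule might run some eigenvalues down and then use them to move cheaply. We must show that this does not help.

### *4.1. General Results*

This subsection involves no constraints. Call a move $(X,S)\to(X^+,S^+)$ between positive definite pairs *dissipative* if, in some frame, (4) holds with

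$$P_{ii}\le Q_{ii}\ \text{ for all } i,\qquad P_{ij}Q_{ij}\ge0\ \text{ for all } i\ne j.$$

By Lemma 1, every step of a schedule is dissipative. Exchanging the roles of $X$ and $S$ replaces $(P,Q)$ by $(-Q,-P)$ and preserves the definition.

Since $I+P$ and $I-Q$ are positive definite, $-1<P_{ii}\le Q_{ii}<1$. Consequently,

$$|P_{ij}|,|Q_{ij}|<2,\qquad (1+P_{ii})(1-Q_{ii})\le1-P_{ii}^2,\tag{8}$$

and expanding the inner products in the frame gives

$$X^+\bullet S^+\le X\bullet S,\qquad X^+\bullet S+X\bullet S^+\le2\,X\bullet S.\tag{9}$$

**Theorem 3.** *Let $(X_k,S_k)$, $k=0,\dots,N$, be joined by $N\ge1$ dissipative moves, and let $\epsilon=X_0\bullet S_0$. There are indices $0=k_0<\dots<k_p=N$ with $p\le52\,n^{5/2}\sqrt N$ such that any two consecutive ones, $i$ and $j$, satisfy*

$$X_i\bullet S_j+X_j\bullet S_i\le18000\,n\epsilon .$$

The proof needs three lemmas. The first rests on the inequality of Bhatia and Kittaneh [2]: for real square matrices $A$ and $B$, the decreasingly ordered singular values satisfy $2s_j(A^TB)\le s_j(AA^T+BB^T)$ for all $j$.

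**Lemma 3.** *Let $f$ be concave and nondecreasing on $[0,\infty)$, and let $(\hat X,\hat S)$ be any scaling of a positive definite pair $(X,S)$. Then*

$$\sum_jf(v_j)\le\sum_jf\Big(\frac{\hat X_{jj}+\hat S_{jj}}2\Big).$$

*Proof.* The $v_j$ are the singular values of $\hat X^{1/2}\hat S^{1/2}$. So $v_j$ is at most the $j$th largest eigenvalue of $(\hat X+\hat S)/2$. These eigenvalues majorize the diagonal of that matrix, and $f$ is concave. □

For the rest of the subsection, multiply all $S_k$ by one constant so that $\epsilon=e^{-14}$. This changes neither $P$ nor $Q$. By (9), every pair in the sequence has $v_j\le e^{-7}$. Set

$$H:=7\sqrt N,\qquad \eta:=e^{-H}/2,\qquad \bar v:=e^{-3}-\eta,$$

and define, on $[0,\bar v]$,

$$L(v):=-\log(v+\eta),\qquad \phi:=-\log L,\qquad \psi:=1/L .$$

There $3\le L\le8\sqrt N$. Differentiation shows that $\phi$, $\psi$ and $L^{-2}$ are increasing and concave, that $vL(v)$ is increasing, and that

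$$\phi'(v)=\frac1{(v+\eta)L(v)},\qquad \psi'(v)=\frac1{(v+\eta)L(v)^2}.$$

Extend $\phi$ and $\psi$ beyond $\bar v$ along their tangent lines, and put

$$\Phi(X,S):=\sum_j\phi(v_j),\qquad \Psi(X,S):=\sum_j\psi(v_j).$$

The decrease of $\Psi$ will bound the size of a move, and $\Phi$ will measure how far the pair has travelled.

Consider one move of the sequence, and write $L_j=L(v_j)$, so that $L_j\ge6$. Lemma 3, applied to $(X^+,S^+)$ in the frame of the move, shows that neither $\Phi$ nor $\Psi$ increases. Define

$$\delta:=\Psi(X,S)-\Psi(X^+,S^+),\qquad \beta:=4\sqrt\delta+2/H .$$

**Lemma 4.** *For all $i,j$, we have $|P_{ij}|,|Q_{ij}|\le\beta\max\{L_i,L_j\}$.*

*Proof.* By symmetry it suffices to treat $P_{ij}$ with $i\le j$. Write $\psi_l'=\psi'(v_l)$, so that $v_i\ge v_j$ and $\psi_i'\le\psi_j'$. We claim that

$$\delta\ge v_j\psi_j'P_{ij}^2/8.\tag{10}$$

Start in the frame of the move, where $(X^+_{ll}+S^+_{ll})/2\le v_l$ for all $l$. We scale further, apply Lemma 3, and bound $\psi$ by its tangent at each $v_l$.

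If $i=j$, rescale coordinate $j$ so that the two $j$th diagonal entries are equal. By (8), their common value is at most $v_j(1-P_{jj}^2/2)$. This gives (10).

If $i<j$, scale by $I+\tau e_je_i^T$, where $e_l$ is the $l$th unit vector. Only two diagonal entries change. The entry $X^+_{jj}$ increases by $2\tau\sqrt{v_iv_j}\,P_{ij}+\tau^2v_i(1+P_{ii})$, and $S^+_{ii}$ increases by $2\tau\sqrt{v_iv_j}\,Q_{ij}+\tau^2v_j(1-Q_{jj})$. Hence

$$-\delta\le\tau\sqrt{v_iv_j}\,(\psi_j'P_{ij}+\psi_i'Q_{ij})+2\tau^2v_i\psi_j' .$$

Minimizing over $\tau$ and using $P_{ij}Q_{ij}\ge0$ gives (10).

If $v_j\ge\eta$, then $v_j\psi_j'\ge1/(2L_j^2)$, and (10) yields $|P_{ij}|\le4L_j\sqrt\delta$. If $v_j<\eta$, then $L_j>H$, and (8) yields $|P_{ij}|<2L_j/H$. □

Now fix $Y\succeq0$, and let

$$F(X,S):=\Phi(X,S+Y)-\Phi(X,S).$$

**Lemma 5.** *If a pair of the sequence has $F(X,S)\le1/2$, then $X\bullet Y\le3e^{-6}$. Moreover, the next move satisfies*

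$$\Phi(X^+,S^++Y)\le\Phi(X,S+Y)+4n^2\beta.\tag{11}$$

*Proof.* Pass to the frame of the move (any frame, for the last pair) and then scale by $V^{-1/2}$, treating $Y$ like $S$. Now

$$X=I,\qquad S=V^2,\qquad X^+=I+P,\qquad S^+=V^2-VQV .$$

Let $w_1,\dots,w_n$ be orthonormal eigenvectors of $V^2+Y$, with eigenvalues $r_1^2\ge\dots\ge r_n^2$ and $r_l>0$. Since $r_l\ge v_l$, each term of $F=\sum_l(\phi(r_l)-\phi(v_l))$ lies in $[0,1/2]$. Thus

$$\phi(r_l)\le\tfrac12-\log6<-\log3=\phi(\bar v),$$

and so $r_l<\bar v$. On $[0,\bar v]$ we have $\phi'\ge e^3/3$. Therefore

$$X\bullet Y=\sum_l(r_l^2-v_l^2)\le2e^{-3}\sum_l(r_l-v_l)\le6e^{-6}F\le3e^{-6}.$$

To prove (11), put $\ell_l=L(r_l)$, $\Lambda=\operatorname{Diag}(L_1,\dots,L_n)$ and $u_l=Vw_l/r_l$. Note that $\|u_l\|\le1$, because $Y\succeq0$. Apply Lemma 3 to $(X^+,S^++Y)$, scaling by the matrix with rows $r_l^{1/2}w_l^T$. The $l$th diagonal entries become $r_l(1+w_l^TPw_l)$ and $r_l(1-u_l^TQu_l)$. Bounding $\phi$ by its tangent at $r_l$, and using $r_l\phi'(r_l)\le1/\ell_l$, we get

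$$\Phi(X^+,S^++Y)-\Phi(X,S+Y)\le\sum_l\frac{|w_l^TPw_l|+|u_l^TQu_l|}{2\ell_l}.$$

If $\|u\|\le1$, Lemma 4 bounds both $|u^TPu|$ and $|u^TQu|$ by

$$\beta\sum_{i,j}|u_i||u_j|(L_i+L_j)=2\beta\|u\|_1\|\Lambda u\|_1\le2n\beta\|\Lambda u\| .$$

Since $\sqrt2+\sqrt e<4$, it is enough to prove that

$$\|\Lambda u_l\|\le\sqrt2\,\ell_l,\qquad \|\Lambda w_l\|\le\sqrt e\,\ell_l.\tag{12}$$

Let $w_{li}$ be the $i$th entry of $w_l$. If $v_i\le r_l$, then $v_iL_i\le r_l\ell_l$. If $v_i\ge r_l$, then $L_i\le\ell_l$. Hence

$$\|\Lambda u_l\|^2=\sum_iw_{li}^2\frac{v_i^2L_i^2}{r_l^2}\le\ell_l^2\sum_iw_{li}^2\Big(1+\frac{v_i^2}{r_l^2}\Big)\le2\ell_l^2 .$$

For the second bound in (12), consider the matrix $T$ with entries $T_{li}=\ell_lw_{li}/L_i$. We have $\sum_iw_{li}^2v_i\le\|Vw_l\|\le r_l$, and $L^{-2}$ is concave and increasing. Jensen's inequality therefore shows that every row of $T$ has norm at most $1$. On the other hand,

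$$|\det T|=\prod_l\ell_l\Big/\prod_iL_i=e^{-F}\ge e^{-1/2}.$$

By Hadamard's inequality, each row of $T$ is at distance at least $e^{-1/2}$ from the span of the others. The reciprocal of this distance is the norm of the corresponding column of $T^{-1}$. The $l$th column of $T^{-1}$ is $\Lambda w_l/\ell_l$, which proves (12). □

*Proof of Theorem 3.* Write $\Phi_k=\Phi(X_k,S_k)$, and give the move from $k$ to $k+1$ the cost

$$\chi_k:=4n^2\beta_k+\Phi_k-\Phi_{k+1}\ge0 .$$

The numbers $\delta_k$ sum to at most $\Psi(X_0,S_0)\le n/6$. By the Cauchy-Schwarz inequality,

$$\sum_k\beta_k\le4\sqrt{nN/6}+\tfrac27\sqrt N\le2\sqrt{nN}.$$

Also $\Phi_0-\Phi_N\le n\log(8\sqrt N/6)\le n\sqrt N/2$. The total cost is thus at most $8.5\,n^{5/2}\sqrt N$.

Suppose that the moves from $i$ to $j$ cost at most $1/3$ in all, and take $Y=S_i/n$. Adding $Y$ to $S_i$ multiplies each $v_l$ by $(1+1/n)^{1/2}$, so

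$$F(X_i,S_i)\le\sum_l\frac{v_l\phi'(v_l)}{2n}\le\frac1{12}.$$

By (11), a move increases $F$ by at most its cost, as long as $F\le1/2$. Hence $F\le5/12$ at every index from $i$ to $j$. Lemma 5 now gives

$$X_j\bullet S_i\le3e^{-6}n=3e^8n\epsilon<9000\,n\epsilon .$$

Exchanging $X$ and $S$ leaves the costs unchanged, so the same bound holds for $X_i\bullet S_j$.

Finally, cut the sequence in rounds. Each round takes the longest run of moves, possibly empty, that costs at most $1/3$. It then takes the next move, if there is one, as a block by itself. The nonempty runs satisfy the required inequality by the argument above, and the single moves satisfy it by (9). A complete round costs more than $1/3$ and gives at most two blocks. Thus $p\le51\,n^{5/2}\sqrt N+1\le52\,n^{5/2}\sqrt N$. □

### *4.2. Application to Schedules*

*Proof of Theorem 1(b) and the lower bound in Theorem 2.* Apply Theorem 3 to a schedule of $N$ steps. The parameters at consecutive selected indices span at most $p$ intervals of positive length, and these cover $[0,1]$.

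Let $J=[t_-,t_+]$ be one of them, with iterates $z_-$ and $z_+$ at its ends. By (2), we have $|J|\,(g(z_+)-g(z_-))\le18000\,n\epsilon$. Both iterates have gap at most $\epsilon$, so (6) gives

$$g^*(s')-g^*(s)\le\frac{18000\,n\epsilon}{|J|}+\frac{\epsilon}{s-t_-}+\frac{\epsilon}{t_+-s'}\qquad(t_-<s<s'<t_+).\tag{13}$$

For Theorem 1(b), take $J_0$ and $\kappa$ from Lemma 2, and let $\lambda=|J\cap J_0|$. If $\lambda>0$, choose $s$ and $s'$ in $J\cap J_0$ at distance $\lambda/4$ from its two ends. Then (7) and (13) give $\kappa\lambda/2\le(18000n+8)\epsilon/\lambda$, so $\lambda\le200\sqrt{n\epsilon/\kappa}$. Summing over the intervals, we obtain $|J_0|\le10400\,n^3\sqrt{N\epsilon/\kappa}$, that is,

$$N\ge\frac{\kappa\,|J_0|^2}{10400^2\,n^6\,\epsilon}.$$

For Theorem 2, subdivide each $J$ dyadically. The outer pieces have area at most $\epsilon$. By (13), the others have area at most $20000\,n\epsilon$.

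Let $\nu=\lceil\sqrt{20000n}\,\rceil\le143\sqrt n$. Cut each piece into $\nu$ equal parts, and cut it again where $g^*$ passes the levels that divide its rise into $\nu$ equal parts. This gives at most $2\nu$ intervals, each of area at most $\epsilon$. Therefore

$$K(\epsilon)\le4\nu qp\le30000\,q\,n^3\sqrt N ,$$

which is the lower bound in Theorem 2. □

We used only that the moves are dissipative. Both lower bounds therefore remain valid if the commutative direction is chosen afresh at each step. They also hold if the steps aim at a reduced product, with $-\gamma(MXS+SXM)$, $\gamma\ge0$, on the right of the last equation of (3). This change affects only the diagonal relations in Lemma 1, which become $P_{ii}=Q_{ii}-\gamma$.

## 5. Comparison with Recentering

Suppose that each step aims at the original average product $\mu=\epsilon/n$, rather than at the current products. For the NT direction, the last equation of (3) is then replaced by

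$$\Delta X+W\Delta S\,W=\mu S^{-1}-X.\tag{14}$$

The next result is a routine adaptation of the short-step analysis (see, e.g., [9]). We include it for comparison.

**Proposition 2.** *If $\epsilon\le1/2$ and $z_0$ satisfies $\|V^2-\mu I\|_F\le\mu/4$, then at most $1+\sqrt{10n\Gamma/\epsilon}$ steps using (14) reach $t=1$. All iterates are strictly feasible and satisfy the same inequality, so their gaps are at most $5\epsilon/4$.*

*Proof.* In a frame, (14) reads $\Delta X+\Delta S=R:=\mu V^{-1}-V$, and $\|R\|_F^2\le\mu/12$. Put $E=\Delta X-\Delta S$, which is affine in $h$. By (1),

$$\|E\|_F^2-\|R\|_F^2=4h\,(g(z^+)-g(z)).$$

Take the largest $h\le1-t$ with $\|E\|_F^2\le\mu/2$. Then $\|\Delta X\|_F$ and $\|\Delta S\|_F$ are less than $\sqrt\mu/2<v_n$, so the step is strictly feasible.

The matrix $X^+S^+-\mu I$ has real eigenvalues and symmetric part $(R^2-E^2)/4$. The norm of its vector of eigenvalues is at most the Frobenius norm of this symmetric part, which is at most $7\mu/48$. The inequality is therefore maintained.

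Every step except the last has $h\,(g(z^+)-g(z))\ge5\mu/48>\mu/10$. Over any initial run of steps, the numbers $h$ sum to at most $1$, and the slope increments sum to at most $\Gamma$. The Cauchy-Schwarz inequality gives $(N-1)\sqrt{\mu/10}\le\sqrt\Gamma$. □

## 6. Discussion

The step of [16] never increases the duality gap, but it also never restores what earlier steps have used. For commutative directions and well-centered starting points, this loss is mild when finitely many optimal partitions occur. Otherwise it raises the cost of following the segment from $O(\epsilon^{-1/2})$ to $\Theta(1/\epsilon)$, however the steps are chosen. At a central point with $XS=\mu I$, the systems (3) and (14) coincide. The whole difference therefore comes from the accumulation of second-order terms, which an analysis of one step cannot detect.

Our bounds concern methods that follow the segment, as in parametric or online optimization. If only the final problem matters, solving it afresh is asymptotically cheaper than either scheme in the case of infinitely many partitions.

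Three questions remain open. First, we have not determined the exact order in Theorem 1(c). A dissipative move has $X^+\preceq2nX$ and $S^+\preceq2nS$, so (2) and (6) give $N^*=\Omega(\log(1/\epsilon))$ whenever $g^*$ is not constant on $(0,1)$. This leaves one logarithmic factor. Second, AHO steps need not be dissipative. Apart from the example, our results do not cover them. Third, we have not tried to optimize the powers of $n$ in Theorems 2 and 3.
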